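\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theoremS}{Theorem S.1}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{contexample}{Example 1 (cont'd)}
\newcommand{\var}{\operatorname{var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}

\title{\bf\large A SHORT PROOF OF THE PRECISION BOUNDS\\
FOR FIXED EFFECTS ON NETWORKS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the variance bounds, the first-order
representation, and the limit distribution that Jochmans and Weidner (2019)
obtained for fixed effects estimated from network data. We split the
least-squares weights into a local average and three corrections, and bound the
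length of each correction by the Cauchy--Schwarz inequality. The finite-sample
results then follow by expanding a square. No pseudoinverse, eigenvector
expansion, or matrix series is used. The argument covers weighted multigraphs
with covariates and improves one constant. Two symbols in the original
statements must be read as they are used in the original proofs, and we show by
example that the statements fail otherwise.
\end{abstract}

\section{Introduction}

Many regressions have one observation for each edge of a network and one
parameter for each vertex. The wage equation of Abowd, Kramarz and Margolis
(1999), whose vertices are workers and firms, is a leading case. If the effects
of all its neighbors were known, the effect of a vertex could be estimated by an
average over its own edges. Jochmans and Weidner (2019), henceforth JW,
determined how much is lost because they are not known. Their main results bound
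the variance of the estimator without and with covariates (their Theorems 2
and~3), show that its error is close to the local average of the regression
errors (Theorem~4), and deduce asymptotic normality (Theorem~5).\footnote{We
refer throughout to the April 2019 version of arXiv:1608.01532. Our Theorems
2--5 carry the same numbers as their counterparts there.}

The only proof of this set of results that we know of is the original one, and
it works with covariance matrices. It first expresses the estimator through a
pseudoinverse of the Laplacian and substitutes an identity for that matrix into
itself. To allow for covariates it locates the spectrum of an auxiliary matrix
and expands a second pseudoinverse in a power series. Further matrix
inequalities then deliver the first-order representation.

Here we work with the weights that the estimator puts on the data, and we bound
them without computing them. A regression can be run on any outcome vector $z$,
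and its fitted values are never longer than $z$. This gives inequalities of the
form $|g'z|\le K\|z\|$ for each part $g$ of the weight vector. At the vector of
regression errors such an inequality is of little use, because that vector grows
with the sample. At $z=g$ it says that $\|g\|\le K$, which is the variance bound
we need. Three applications of this remark prove Lemma~\ref{lem} below. Each of
the three finite-sample theorems follows from the lemma in a line or two, and
the limit distribution is an application of Lyapunov's theorem.

Several ingredients are borrowed. Splitting a normal equation into a local
average, an average over neighbors, and a covariate term is due to JW, and our
two remainders in Theorem~\ref{thm:rep} are the same random variables as theirs.
Reading a variance as the squared norm of a linear form is classical; it
underlies the method of Scheff\'e (1953). The orthogonality behind
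Theorem~\ref{thm:cov} is the one used by Hausman (1978). Our contribution is to
arrange these ideas so that the matrix calculations are not needed.

In the absence of covariates, the variance of a difference between two estimated
effects is proportional to an effective resistance (see Barooah and Hespanha
2009). Lov\'asz (1993) and von Luxburg, Radl and Hein (2014) compare resistances
to inverse degrees by spectral methods, and Han, Luo and Xu (2026,
Proposition~1) do so for simple graphs by an electrical argument. These results
are the closest relatives of Theorem~\ref{thm:var}.\footnote{The spectral method
can also be used to prove Theorem~\ref{thm:var}. One writes the variance in
terms of the pseudoinverse of the normalized Laplacian, expands in eigenvectors,
and uses $1/\lambda=1+(1-\lambda)+(1-\lambda)^2/\lambda$. This is a
diagonalized form of JW's argument, and it leaves the covariates to be dealt
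with.} They do not involve covariates. Singh, Iliopoulos and Davidov (2024) study
least squares on comparison graphs with covariates and use a principal angle to
measure collinearity, as we do below.

Two points in JW's statements need correction. In their Theorem~2 the symbol $m$
is the number of edges, whereas its proof takes $m$ to be the sum of the
degrees. In their Theorems 3--5 the collinearity measure $\rho$ is defined as a
largest eigenvalue, whereas the proofs need the smallest one; the two agree when
there is a single covariate. The literal statements are false, as we show on the
complete graph. We prove the theorems with the meaning the symbols have in JW's
proofs, and under no additional assumptions.

Section 2 sets up the model. Section 3 states the lemma and the four theorems.
Section 4 gives the example concerning $\rho$, and Section 5 concludes. The
supplementary material at the end has an extension to contrasts and all proofs.

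\section{Least squares on a network}

\subsection{The graph}

Let $\cG$ be a connected undirected graph with vertices $1,\dots,n$, where
$n\ge2$, and $m$ edges with weights $w_e>0$. Parallel edges are permitted and
loops are not. In the $m\times n$ incidence matrix $B$, the row of edge $e$ has
$\sqrt{w_e}$ at one endpoint, $-\sqrt{w_e}$ at the other, and zeros elsewhere.
We write $b_i$ for column $i$ of $B$ and $\cB$ for its column space. The
orthogonal projections on $\cB$ and on $\cB^\perp$ are $P_B$ and $M_B$.

Let $A_{ij}$ be the total weight of the edges joining $i$ and $j$, so that
$A_{ii}=0$. The degrees $d_i:=\sum_jA_{ij}$ form the vector $d$ and the diagonal
matrix $D$, and their sum is the volume $v:=\sum_id_i$. We have
\[
B'B=D-A,\qquad \|b_i\|^2=d_i .
\]
As $\cG$ is connected, the null space of $B$ is spanned by the vector of ones,
$\iota$.

Global connectivity is measured by the second smallest eigenvalue $\lambda_2>0$
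of the normalized Laplacian $D^{-1/2}B'BD^{-1/2}$. The null space of this matrix
is spanned by $D^{1/2}\iota$, so the Rayleigh quotient at $D^{1/2}a$ gives
\begin{equation}\label{eq:gap}
\lambda_2\,a'Da\le\|Ba\|^2\qquad\text{whenever } d'a=0 .
\end{equation}
This is all we use about $\lambda_2$. Connectivity around vertex $i$ is measured
by
\[
h_i:=\Bigg(\frac1{d_i}\sum_j\frac{A_{ij}^2}{d_j}\Bigg)^{-1}.
\]

\subsection{The model and the estimator}

The outcomes on the edges satisfy
\[
y=B\alpha+X\beta+u,\qquad d'\alpha=0,
\]
where $B$ and the $m\times p$ matrix $X$ are non-random. We maintain that
$\operatorname{rank}(X,B)=p+n-1$. The estimator $(\check\alpha,\check\beta)$
minimizes $\|y-Ba-Xc\|$ over all $(a,c)$ with $d'a=0$. On this set, the map
$(a,c)\mapsto Ba+Xc$ is a linear bijection onto the column space of $(B,X)$.
Hence the estimator exists, is unique, and is linear in $y$, and its fitted
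values are the orthogonal projection of $y$ on that space. We write $\hat\alpha$
for the estimator that treats $\beta$ as known. It minimizes $\|y-X\beta-Ba\|$
subject to $d'a=0$.

The covariates enter the results through two numbers. The first is
\begin{equation}\label{eq:rho}
\rho:=\min_{c\ne0}\frac{\|M_BXc\|^2}{\|Xc\|^2},
\end{equation}
which lies in $(0,1]$ by the rank condition. It is the smallest eigenvalue of
$(X'X)^{-1/2}X'M_BX(X'X)^{-1/2}$, or the squared sine of the smallest angle
between $\cB$ and the column space of $X$. The second is
\[
\xi_i:=\bar x_i'(X'X)^{-1}\bar x_i=\frac{\bar x_i'\,\Omega^{-1}\bar x_i}{m},
\qquad\text{where}\quad \bar x_i:=\frac{X'b_i}{d_i},\quad \Omega:=\frac{X'X}{m}.
\]
When there are no covariates we set $\rho=1$ and $\xi_i=0$.

\begin{example}[Complete graph]
Join every pair of vertices by one edge of unit weight. Then $d_i=h_i=n-1$,
$\lambda_2=n/(n-1)$, and $v=2m=n(n-1)$. Because $B'Ba=na$ whenever $d'a=0$, the
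normal equations give $\hat\alpha_i-\alpha_i=b_i'u/n$.\hfill$\square$
\end{example}

\section{Variance bounds and limit theory}

\subsection{Finite-sample results}

The assumptions of Section 2 are in force from here on, and $i$ is an arbitrary
vertex. All four theorems rest on the following algebraic fact.

\begin{lemma}[Decomposition of the weights]\label{lem}
There are non-random vectors $r\in\cB$ and $s,t\in\cB^\perp$, depending on $i$,
such that
\begin{equation}\label{eq:dec}
\hat\alpha_i-\alpha_i=\Big(\frac{b_i}{d_i}+r\Big)'u,\qquad
\check\alpha_i-\hat\alpha_i=(s+t)'u .
\end{equation}
They satisfy $b_i'r=-d_i/v$ and
\[
\|r\|^2\le\frac1{d_i\lambda_2h_i},\qquad
\|s\|^2\le\frac{1-\rho}{\rho}\,\|r\|^2,\qquad
\|t\|^2\le\frac{\xi_i}{\rho}.
\]
\end{lemma}

\noindent
The vector $b_i/d_i$ averages over the edges of $i$. The correction $r$ accounts
for the estimation of the effects of its neighbors. Estimation of $\beta$ acts
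on $\check\alpha_i$ through these neighbors, which gives $s$, and directly,
which gives $t$.

We write $u\sim(0,\sigma^2I_m)$ when the errors have mean zero and covariance
matrix $\sigma^2I_m$. In that case the variance of $g'u$ is $\sigma^2\|g\|^2$,
and so the next two theorems are statements about lengths.

\begin{theorem}[Variance bound]\label{thm:var}
If $u\sim(0,\sigma^2I_m)$, then
\[
\frac{\sigma^2}{d_i}-\frac{2\sigma^2}{v}\;\le\;\var(\hat\alpha_i)\;\le\;
\frac{\sigma^2}{d_i}\Big(1+\frac1{\lambda_2h_i}\Big)-\frac{2\sigma^2}{v}.
\]
\end{theorem}

\noindent
JW display this result with $m$ in place of $v$. Their proof sets $m=\psi'\psi$
for $\psi=D^{1/2}\iota$, and this quantity is $v$. In an unweighted graph
$v=2m$, so our lower bound implies the one they display. Their upper bound does
not hold with the number of edges.

\begin{contexample}
The exact variance is $\sigma^2(n-1)/n^2$. Theorem~\ref{thm:var} places it
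between $\sigma^2(n-2)/(n(n-1))$ and $\sigma^2/n$. With $m$ in place of $v$ the
upper bound would be $\sigma^2(n-3)/(n(n-1))$, which is below the exact variance
for every $n$.\hfill$\square$
\end{contexample}

\begin{theorem}[Variance bound with covariates]\label{thm:cov}
If $u\sim(0,\sigma^2I_m)$, then
\[
0\;\le\;\var(\check\alpha_i)-\var(\hat\alpha_i)\;\le\;
\frac{2\sigma^2}{\rho}\Big(\frac{1-\rho}{d_i\lambda_2h_i}
+\frac{\bar x_i'\,\Omega^{-1}\bar x_i}{m}\Big).
\]
\end{theorem}

\subsection{Large-sample results}

Lemma~\ref{lem} involves no assumption on the errors, so it applies equally
under heteroskedasticity and correlation. Write $\Sigma:=\E(uu')$, and let
$\|\Sigma\|_2$ be its largest eigenvalue.

\begin{theorem}[First-order representation]\label{thm:rep}
If $\E(u)=0$ and $\|\Sigma\|_2\le\bar\sigma^2$, then
\[
\check\alpha_i-\alpha_i=\frac{b_i'u}{d_i}+\epsilon_i+\tilde\epsilon_i ,
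\]
where both remainders have mean zero and
\[
\E(\epsilon_i^2)\le\frac{\bar\sigma^2}{\rho\,d_i\lambda_2h_i},\qquad
\E(\tilde\epsilon_i^{\,2})\le
\frac{\bar\sigma^2\,\bar x_i'\,\Omega^{-1}\bar x_i}{\rho\,m}.
\]
\end{theorem}

\noindent
The first bound is smaller than JW's by the factor $1+\rho$. Now take a sequence
of graphs, vertices, and covariates along which
\begin{equation}\label{eq:seq}
\rho^{-1}=O(1),\qquad d_i/m\to0,\qquad \bar x_i'\,\Omega^{-1}\bar x_i=O(1).
\end{equation}

\begin{theorem}[Limit distribution]\label{thm:clt}
Let \eqref{eq:seq} hold and let the edge weights be uniformly bounded above. Let
the errors be independent with mean zero, with fourth moments uniformly bounded
above and variances uniformly bounded away from zero. If $d_i\to\infty$ and
$\lambda_2h_i\to\infty$, then
\[
\frac{\check\alpha_i-\alpha_i}{\sqrt{b_i'\Sigma b_i}/d_i}
\;\overset{d}{\to}\;N(0,1).
\]
\end{theorem}

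\noindent
JW also bound the edge weights away from zero, which is not needed.

\section{An illustration with nearly collinear covariates}

We show that Theorems \ref{thm:cov}--\ref{thm:clt} all fail if the minimum in
\eqref{eq:rho} is replaced by the maximum, which is the spectral norm in JW's
definition of $\rho$.

Take the complete graph with $n\ge4$ and let $u\sim N(0,I_m)$. The space
$\cB^\perp$ has dimension $m-n+1\ge3$, so it contains orthonormal vectors $z_1$
and $z_2$. Put $X=(z_1,\;b_2+z_2/n)$. The rank condition holds, and
\[
X'X=\operatorname{diag}(1,\;n-1+n^{-2}),\qquad
X'M_BX=\operatorname{diag}(1,\;n^{-2}).
\]
The maximum of the ratio in \eqref{eq:rho} is therefore one. From $b_1'b_2=-1$
we get $\xi_1\le(n-1)^{-3}$. Also $\lambda_2h_1=n$ and $d_1/m=2/n$. With
$\rho=1$, Theorems \ref{thm:var} and~\ref{thm:cov} together, or either of
Theorems \ref{thm:rep} and~\ref{thm:clt} alone, would imply that
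$\check\alpha_1-\alpha_1\to0$ in probability.

This is not so. The vector $z_2$ is in the column space of $(B,X)$ and thus is
orthogonal to the residuals, which gives $\check\beta_2-\beta_2=n\,z_2'u$. By
the formula in Example~1, applied to the outcome $y-X\check\beta$,
\[
\check\alpha_1-\alpha_1=\frac{b_1'\big(u-X(\check\beta-\beta)\big)}{n}
=\frac{b_1'u}{n}+z_2'u .
\]
This variable is normal, and its variance exceeds one for every $n$.

\section{Conclusion}

The precision of an estimated vertex effect can be read off a single normal
equation. The graph enters through inequality \eqref{eq:gap} and the covariates
through definition \eqref{eq:rho}. Together with the Cauchy--Schwarz inequality,
these bound the three corrections that separate the least-squares weights from a
local average. The two variance bounds and the first-order representation are
three ways of grouping the same corrections.

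\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\bf\large SUPPLEMENTARY MATERIAL}\end{center}

\section{Variance bound for contrasts}

JW derive Theorem~\ref{thm:var}, and its analogue for differences
$\hat\alpha_i-\hat\alpha_j$, from a matrix inequality. Our argument yields that
inequality too, again with $v$ in place of $m$. Nothing in the main text depends
on it.

\begin{theoremS}[Variance bound for contrasts]
If $u\sim(0,\sigma^2I_m)$, then, for every $\ell\in\R^n$,
\[
0\le\var(\ell'\hat\alpha)
-\sigma^2\,\ell'\Big(D^{-1}+D^{-1}AD^{-1}-\frac{2\,\iota\iota'}{v}\Big)\ell
\le\frac{\sigma^2}{\lambda_2}\,\ell'D^{-1}AD^{-1}AD^{-1}\ell .
\]
\end{theoremS}

\section{Proofs}

\paragraph{PROOF OF LEMMA \ref{lem} (DECOMPOSITION OF THE WEIGHTS)}
\mbox{}\newline
\emph{Step 1: the neighbors.} For $z\in\R^m$ let $a=a(z)$ be the solution of
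$Ba=P_Bz$ with $d'a=0$. It is linear in $z$, so we can define a vector $r$ by
\[
r'z:=\frac1{d_i}\sum_jA_{ij}\,a_j(z)\qquad\text{for all } z .
\]
The normal equation $b_i'z=b_i'Ba=d_ia_i-\sum_jA_{ij}a_j$ then reads
\begin{equation}\label{eq:ne}
a_i(z)=\Big(\frac{b_i}{d_i}+r\Big)'z .
\end{equation}
As $\hat\alpha-\alpha=a(u)$, this is the first equation in \eqref{eq:dec}. By
the Cauchy--Schwarz inequality and \eqref{eq:gap},
\[
(r'z)^2\le\Bigg(\frac1{d_i^2}\sum_j\frac{A_{ij}^2}{d_j}\Bigg)a'Da
\le\frac{\|Ba\|^2}{d_i\lambda_2h_i}\le\frac{\|z\|^2}{d_i\lambda_2h_i}.
\]
Taking $z=r$ gives the bound on $\|r\|^2$. For $z\in\cB^\perp$ we have $a=0$,
and so $r\in\cB$. For $z=b_i$, the vector $a$ is the $i$th unit vector minus
$(d_i/v)\iota$. It equals $-d_i/v$ at every neighbor of $i$, and so
$r'b_i=-d_i/v$.

\medskip\noindent
\emph{Step 2: the covariates.} (If $p=0$, take $s=t=0$.) Regress $z$ on $(B,X)$.
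Let $f$ be the fitted values and $c=c(z)$ the coefficient on $X$, which is
linear in $z$. Define $s$ and $t$ by
\[
s'z:=-r'Xc(z),\qquad t'z:=-\bar x_i'c(z)\qquad\text{for all } z .
\]
For $z\in\cB$ we have $c=0$, and so $s,t\in\cB^\perp$. Since
$\check\beta-\beta=c(u)$ and
$\check\alpha=a(y-X\check\beta)=\hat\alpha-a(Xc(u))$, equation \eqref{eq:ne}
gives the second equation in \eqref{eq:dec}.

By \eqref{eq:rho} we have $\|P_BXc\|^2\le(1-\rho)\|Xc\|^2$ and
\[
\rho\,\|Xc\|^2\le\|M_BXc\|^2=\|M_Bf\|^2\le\|z\|^2 .
\]
As $r\in\cB$, the Cauchy--Schwarz inequality now yields
\[
(s'z)^2=(r'P_BXc)^2\le\frac{1-\rho}{\rho}\,\|r\|^2\|z\|^2,\qquad
(t'z)^2\le\xi_i\,\|Xc\|^2\le\frac{\xi_i}{\rho}\,\|z\|^2 .
\]
Take $z=s$ in the first inequality and $z=t$ in the second.\qed

\paragraph{PROOF OF THEOREM \ref{thm:var} (VARIANCE BOUND)}
\mbox{}\newline
By Lemma~\ref{lem},
\[
\var(\hat\alpha_i)=\sigma^2\Big\|\frac{b_i}{d_i}+r\Big\|^2
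=\sigma^2\Big(\frac1{d_i}-\frac2v+\|r\|^2\Big),
\]
and $0\le\|r\|^2\le1/(d_i\lambda_2h_i)$.\qed

\paragraph{PROOF OF THEOREM \ref{thm:cov} (COVARIATES)}
\mbox{}\newline
The vectors $b_i/d_i+r\in\cB$ and $s+t\in\cB^\perp$ are orthogonal. Hence
\[
\var(\check\alpha_i)-\var(\hat\alpha_i)=\sigma^2\|s+t\|^2
\le2\sigma^2\big(\|s\|^2+\|t\|^2\big),
\]
and the bounds in Lemma~\ref{lem} give the result.\qed

\paragraph{PROOF OF THEOREM \ref{thm:rep} (FIRST-ORDER REPRESENTATION)}
\mbox{}\newline
Add the two equations in \eqref{eq:dec} and set $\epsilon_i:=(r+s)'u$ and
$\tilde\epsilon_i:=t'u$. Both have mean zero. The bounds follow from
$\E((g'u)^2)\le\bar\sigma^2\|g\|^2$, because $\|t\|^2\le\xi_i/\rho$ and
\[
\|r+s\|^2=\|r\|^2+\|s\|^2\le\frac{\|r\|^2}{\rho}
\le\frac1{\rho\,d_i\lambda_2h_i}.\tag*{$\square$}
\]

\paragraph{PROOF OF THEOREM \ref{thm:clt} (LIMIT DISTRIBUTION)}
\mbox{}\newline
Choose positive constants with $w_e\le\bar w$, $\E(u_e^4)\le\bar\sigma^4$, and
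$\E(u_e^2)\ge\underline\sigma^2$ for all $e$. The matrix $\Sigma$ is diagonal,
so $\|\Sigma\|_2\le\bar\sigma^2$ and
$\omega^2:=b_i'\Sigma b_i\ge\underline\sigma^2d_i$. By Theorem~\ref{thm:rep},
the statistic equals $b_i'u/\omega+d_i(\epsilon_i+\tilde\epsilon_i)/\omega$. The
second moment of its last term is at most
\[
\frac{2\bar\sigma^2}{\rho\,\underline\sigma^2}
\Big(\frac1{\lambda_2h_i}+\frac{d_i}{m}\,\bar x_i'\,\Omega^{-1}\bar x_i\Big)
\to0 .
\]
The first term is the sum of the independent zero-mean variables
$B_{ei}u_e/\omega$. Their variances add up to one, and their fourth moments add
up to at most
\[
\frac{\bar\sigma^4\,\bar w\,d_i}{\omega^4}
\le\frac{\bar\sigma^4\,\bar w}{\underline\sigma^4\,d_i}\to0 .
\]
Lyapunov's theorem (Billingsley 1995, Theorem 27.3) states that any such sum
converges in distribution to $N(0,1)$. Slutsky's lemma completes the proof.\qed

\paragraph{PROOF OF THEOREM S.1 (CONTRASTS)}
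\mbox{}\newline
Let $a(z)$ be as in Step 1, put $k:=BD^{-1}\ell$, and define $r_\ell$ by
$r_\ell'z:=\ell'D^{-1}A\,a(z)$. The normal equations give
$\ell'a(z)=(k+r_\ell)'z$. By the Cauchy--Schwarz inequality and \eqref{eq:gap},
\[
(r_\ell'z)^2\le\|D^{-1/2}AD^{-1}\ell\|^2\,\|z\|^2/\lambda_2 ,
\]
so that $\|r_\ell\|^2\le\ell'D^{-1}AD^{-1}AD^{-1}\ell/\lambda_2$. From
$a(k)=D^{-1}\ell-(\iota'\ell/v)\iota$ and $D^{-1}A\iota=\iota$ we obtain
$r_\ell'k=\ell'D^{-1}AD^{-1}\ell-(\iota'\ell)^2/v$. Also
$\|k\|^2=\ell'(D^{-1}-D^{-1}AD^{-1})\ell$. Expanding
$\var(\ell'\hat\alpha)=\sigma^2\|k+r_\ell\|^2$ shows that the middle expression
in the theorem equals $\sigma^2\|r_\ell\|^2$.\qed

\end{document}
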